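# The smallest adaptive risk function in pointwise density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a density on $\mathbb R^d$ at a point, when its smoothness is unknown and may differ between coordinates. We prove an efficiency theorem of Hájek's type. The limiting risk of an estimator is viewed as a function of the local shape of the density. Among all estimators with the correct rate exponents on the anisotropic Hölder scale, there is a smallest such function. We compute it and construct one estimator which attains it for all smoothness vectors. As a consequence, this estimator has the exact adaptive constant simultaneously on local Hölder, $\mathbb L_p$ Sobolev, Fourier–Lebesgue and general dilation invariant classes, without knowing the class. On anisotropic Hölder classes with exponents below one the constant is explicit, and it can be strictly larger than the optimal recovery value.

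Keywords: nonparametric density estimation, adaptive efficiency, exact constants, anisotropic classes

## 1 Introduction

### 1.1 Adaptivity

Let $X_1,\dots,X_n$ be independent observations with a continuous density $f$ on $\mathbb R^d$. The quantity to be estimated is $f(0)$. We fix $q\ge1$ and use the **risk**
$$R_n(\hat f_n,f)=\big(E_f|\hat f_n-f(0)|^q\big)^{1/q}.$$

Let $s\in(0,\infty)^d$, and let $r>\max_i s_i$ be an arbitrary integer, which we omit from the notation. Write $\Delta_{i,t}g(x)=g(x+te_i)-g(x)$ and, for continuous $g$,
$$|g|_s=\max_i\sup_{t\ne0}|t|^{-s_i}\|\Delta^r_{i,t}g\|_\infty .$$
The Hölder–Zygmund ball $\Sigma(s,L)$ consists of the densities with $\|f\|_\infty\le L$ and $|f|_s\le L$. We denote by $\mathcal P$ the space of polynomials of degree less than $r$ in each variable.

A set $I\subseteq\{1,\dots,d\}$ is called *proper* if it is not the whole set. It may be empty. Put
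$$\nu_I=\sum_{i\in I}\frac1{s_i},\quad \nu=\sum_{i=1}^d\frac1{s_i},\quad \kappa_I=\frac1{2+\nu_I},\quad \kappa=\frac1{2+\nu},\quad \gamma_I=\kappa_I-\kappa .$$
We write $\kappa(s)$, $\kappa_I(s)$, $\gamma_I(s)$ when $s$ has to be shown. The minimax rate on $\Sigma(s,L)$ is $n^{-\kappa}$, and the adaptive rate for unknown $s$ is
$$\psi_n=(\log n/n)^{\kappa}.$$

For $d=1$, Butucea [3] obtained this adaptive rate on two scales of classes:

- $W(\beta,p,L)$, defined by $\|f^{(\beta)}\|_p\le L$, where $s=\beta-1/p$;
- $M(\beta,p,L)$, defined through the Fourier transform by $\||\xi|^\beta\mathcal Ff\|_p\le L$, where $s=\beta-1+1/p$.

She pointed out that these scales share their rates although they are in general not comparable. Thus one value of $s$ belongs to a continuum of different classes. Rates do not separate them, but constants do, and the known procedures with exact constants use kernels designed for one scale. We ask whether the statistician has to choose a scale, or whether one adaptive estimator is best for all of them.

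We shall compare the following estimators.

**Definition 1.1** *An estimator $\hat f_n$ is **regular** if, for all $s$, $r$ and $L$,*
$$\sup_{f\in\Sigma(s,L)}R_n(\hat f_n,f)\le n^{-\kappa(s)+o(1)}.$$

Any logarithmic loss is allowed here. We show that there is a best regular estimator, and that it is best at each local shape of the density separately. Exact constants on classes then follow by taking a supremum over shapes.

### 1.2 Previous results

The logarithmic price of pointwise adaptation was found by Lepskii [17]; see also Brown and Low [2]. Anisotropic adaptive rates are due to Klutchnikoff [16] and, for densities, to Rebelles [21]. Cai and Low [7] described adaptation between convex classes, up to constant factors, by a between-class modulus of continuity.

Exact constants were obtained by Lepski and Spokoiny [18] for univariate Hölder classes of smoothness at most two. Tsybakov [23] treated $\mathbb L_2$ Sobolev classes in white noise, and Butucea [4] treated them in the density model. The closest work is that of Klemelä and Tsybakov [15], which covers multivariate isotropic scales generated by a given family of seminorms. In these papers the estimator depends on the scale, through the solution of an optimal recovery problem (Donoho [9], Donoho and Low [10]). Our estimator solves no such problem. We also find that, under anisotropy, optimal recovery does not always give the right constant.

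The form of our results is modelled on the theorems of Hájek [11], [12]. Several tools are borrowed:

- the dilations come from [10];
- the change of measure in the lower bound follows [17], [2], [23] and [3];
- thresholding of tensor product expansions under anisotropy appears in Neumann [19];
- decisions based on sums of squared coefficients go back to the smooth test of Neyman [20], and to block thresholding (Hall, Kerkyacharian and Picard [13], Cai [5], Cai and Low [6]).

## 2 Results

For $\varepsilon>0$ define the dilation
$$(\delta_\varepsilon g)(x)=\varepsilon\, g\big(x_1\varepsilon^{-1/s_1},\dots,x_d\varepsilon^{-1/s_d}\big).$$
It satisfies
$$|\delta_\varepsilon g|_s=|g|_s,\qquad \|\delta_\varepsilon g\|_2^2=\varepsilon^{1/\kappa}\|g\|_2^2,\qquad \|\delta_{\psi_n}g\|_2^2=\frac{\log n}{n}\|g\|_2^2. \tag{2.1}$$

**Definition 2.1** *Let $f_n$ belong to a fixed ball $\Sigma(s,L)$, for $n$ in an infinite set of integers. The sequence has the **tangent** $(a,g)$ if $f_n(0)\to a$ and, for some $P_n\in\mathcal P$,*
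$$\delta_{\psi_n}^{-1}f_n-P_n\to g\quad\text{locally uniformly.}$$
*The **limiting risk** of an estimator at $(a,g)$ is*
$$\mathcal R(\hat f;a,g)=\sup\ \limsup_n\ \psi_n^{-1}R_n(\hat f_n,f_n),$$
*where the supremum is over all sequences with this tangent.*

Here and below, $\sup\emptyset=0$. Every sequence in $\Sigma(s,L)$ has a subsequence with a tangent (Lemma 3.2), and then $|g|_s\le L$.

**Definition 2.2** *Let $I$ be proper. An **$I$-decomposition** of $g$ is a representation*
$$g(y)=u(y)+w(y_I)+P(y),\qquad u\in\mathbb L_2(\mathbb R^d),\quad P\in\mathcal P, \tag{2.2}$$
*where $u$ and $w$ are continuous and $y_I=(y_i)_{i\in I}$. The tangent $(a,g)$ is **hidden** if $g$ has, for some proper $I$, an $I$-decomposition with*
$$\|u\|_2^2\le 2qa\gamma_I. \tag{2.3}$$
*We put $\mathcal R_*(a,g)=|u(0)|$ if $(a,g)$ is hidden, and $\mathcal R_*(a,g)=0$ otherwise.*

The function $u$ is determined by $g$. Indeed, the difference of two candidates, even for different sets $I$, lies in $\mathbb L_2$ and is annihilated by $\Delta^r_{1,1}\cdots\Delta^r_{d,1}$. The Fourier multiplier of this operator is nonzero almost everywhere.

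One may think of $u$ as a bump lying on a background which is rough only in the directions of $I$.

### 2.1 The adaptive procedure

For $n\ge3$ put $\ell=\lceil(\log\log n)^{1/2}\rceil$. We only use that $\ell\to\infty$ and that $2^{C\ell}=o(\log n)$ for every $C$.

*Expansion.* Let $K$ be a real Schwartz function on $\mathbb R$ with $\mathcal FK=1$ near the origin, and put $K_m(x)=2^mK(2^mx)$ for real $m$. Let $\Phi_0=K_0$ and $\Phi_m=K_m-K_{m-1}$ for $m\ge1$. For $j\in\mathbb N_0^d$ and $|j|=j_1+\dots+j_d$, define
$$\Phi_j(x)=\prod_i\Phi_{j_i}(x_i),\qquad \hat\theta_j=\frac1n\sum_{l=1}^n\Phi_j(X_l),\qquad \sigma_j=\sqrt{2^{|j|}/n}.$$
We use the scales in $\mathcal J_n=\{j:\sigma_j\le1/\log n\}$, and set
$$\hat v_j=\frac{2^{-|j|}}n\sum_{l=1}^n\Phi_j^2(X_l),\qquad \hat\tau_j=8\sigma_j\sqrt{q(\hat v_j+2)\log n}.$$

*Local smooth tests.* Let $Q^0=[-1/\log n,1/\log n]^d$, and let $\hat a$ be the proportion of observations in $Q^0$ divided by the volume of $Q^0$. The window at scale $j$ is
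$$Q_j=\prod_i\,[-\ell^32^{-j_i},\ \ell^32^{-j_i}].$$
Let $h_{j,k}$, $k\in\mathbb N_0^d$, be the orthonormal tensor Legendre basis of $\mathbb L_2(Q_j)$, extended by zero. For proper $I$ put
$$\mathcal K_I=\Big\{k:\ \max_i k_i\le2^\ell,\ \max_{i\notin I}k_i>\ell\Big\},\qquad \hat T_{j,I}^2=n\sum_{k\in\mathcal K_I}\Big(\frac1n\sum_{l=1}^nh_{j,k}(X_l)\Big)^2 .$$
If $j\in\mathcal J_n$ and $Q_j\subseteq Q^0$, define $s(j)\in(0,\infty)^d$ by $2^{-j_is_i(j)}=\sigma_j$. Since $n\sigma_j^2=2^{|j|}$, we have
$$\sigma_j=n^{-\kappa(s(j))}. \tag{2.4}$$

Let $\hat S$ be the set of $j\in\mathcal J_n$ which satisfy at least one of the following conditions:

**(T1)** $|\hat\theta_j|>\hat\tau_j$;

**(T2)** $Q_j\subseteq Q^0$, and $\hat T_{j,I}^2>\big(2q\hat a\,\gamma_I(s(j))+1/\ell\big)\log n$ for every proper $I$.

*The estimator.* With distances taken in the maximum norm, and equal to $+\infty$ if $\hat S$ is empty, define
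$$f_n^*=\sum_{j\in\mathcal J_n}\omega_j\hat\theta_j,\qquad \omega_j=\Big(1-\frac{\operatorname{dist}(j,\hat S)}{\ell}\Big)_+ . \tag{2.5}$$

The estimator uses $q$ but no information on $f$. A detection switches on many neighbouring scales. We can afford this because their noise is smaller than $\psi_n$ by a power of $\log n$. Since the weights vary slowly, an undetected bump is only multiplied by a number in $[0,1]$. For this reason the shape of $K$ disappears from the limit.

### 2.2 Statement of results

**Theorem 2.3** *For all $s$, $r$ and $L$,*
$$\sup_{f\in\Sigma(s,L)}R_n(f_n^*,f)=O(\psi_n), \tag{2.6}$$
*so that $f_n^*$ is regular. For all $s$, every tangent $(a,g)$ and every regular estimator $\hat f_n$,*
$$\mathcal R(f^*;a,g)=\mathcal R_*(a,g)\le\mathcal R(\hat f;a,g).$$

The lower bound comes from the fact that all regular estimators make the same error along suitable sequences.

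**Theorem 2.4** *Let $a>0$ and $|g|_s<\infty$, and suppose that (2.2) holds with strict inequality in (2.3). There is a sequence $f_n$ with tangent $(a,g)$ such that every regular estimator satisfies*
$$\psi_n^{-1}\big(\hat f_n-f_n(0)\big)\to-u(0)\quad\text{in }P_{f_n}\text{-probability}. \tag{2.7}$$

We now pass to classes. They need not be convex, symmetric or translation invariant.

**Definition 2.5** *A nonempty set $\mathcal B$ of continuous functions on $\mathbb R^d$ is a **homogeneous ball** of smoothness $s$ if:*

1. *$\sup_{g\in\mathcal B}|g|_s<\infty$, and $\delta_\varepsilon\mathcal B=\mathcal B$ for all $\varepsilon>0$;*
2. *$\mathcal B+\mathcal N=\mathcal B$ for a space $\mathcal N\subseteq\mathcal P$ which is spanned by monomials and contains the constants;*
3. *every sequence in $\mathcal B$ has, after subtraction of suitable elements of $\mathcal N$, a subsequence converging locally uniformly to an element of $\mathcal B$.*

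For such a ball put
$$m_I(\mathcal B)=\sup\big\{|u(0)|:\ u+w(y_I)+P\in\mathcal B\text{ as in (2.2)},\ \|u\|_2\le1\big\},$$
$$C(\mathcal B)=\max_{I\text{ proper}}(2q\gamma_I)^\kappa\, m_I(\mathcal B).$$
These numbers are finite by Lemma 3.3. For $a>0$ and a neighbourhood $O$ of the origin, let $F=F(\mathcal B,a,O,L)$ be the class of all $f\in\Sigma(s,L)$ which satisfy $f(0)\le a$ and agree on $O$ with an element of $\mathcal B$.

**Theorem 2.6** *Let $\mathcal B$ be any homogeneous ball and $a>0$. If $O$ is small enough and $L$ is large enough, then for every regular estimator $\hat f_n$,*
$$\lim_n\psi_n^{-1}\sup_{f\in F}R_n(f_n^*,f)=C(\mathcal B)\,a^\kappa\le\liminf_n\psi_n^{-1}\sup_{f\in F}R_n(\hat f_n,f).$$
*The upper bound for $f_n^*$ holds for all $O$ and $L$.*

Here are three families of homogeneous balls, with $1<p<\infty$.

- *Hölder balls* $\mathcal B_H$ of any order. With $k_i=\lceil s_i\rceil-1$, they are defined by $\|\Delta_{i,t}\partial_i^{k_i}g\|_\infty\le L_i|t|^{s_i-k_i}$ for all $i$ and $t$.
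- *Sobolev balls* $\mathcal B_W$, defined by $\|\partial_i^{\beta_i}g\|_p\le L_i$ for all $i$. The $\beta_i$ are positive integers with $\sum_k1/\beta_k<p$, and $s_i=\beta_i\big(1-p^{-1}\sum_k1/\beta_k\big)$.
- *Fourier–Lebesgue balls* $\mathcal B_M$. With $\rho(\xi)=(\sum_i|\xi_i|^{s_i})^{1+\nu(1-1/p)}$, take the locally uniform closure of $\{g\in\mathbb L_2\text{ continuous}:\|\rho\,\mathcal Fg\|_p\le L_0\}+\mathcal P$.

For $d=1$, the last two give local versions of the classes $W$ and $M$ of [3].

**Corollary 2.7** *For $\mathcal B=\mathcal B_W$ or $\mathcal B_M$, the constant is the optimal recovery value*
$$C(\mathcal B)=\big(q(1-2\kappa)\big)^\kappa\sup\{|u(0)|:u\in\mathcal B,\ \|u\|_2\le1\}. \tag{2.8}$$
*For these balls the lower bound does not require regularity. It holds for every estimator whose risk is at most $n^{-1/2+o(1)}$, uniformly on each set of densities bounded in $C_c^\infty$.*

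The last condition is met by any estimator that adapts over one such scale, with unbounded smoothness in every direction and all radii. Thus knowing $p$, or knowing which of the two scales applies, does not improve the constant.

**Corollary 2.8** *Suppose all $s_i<1$, so that $\mathcal B_H=\{g:|g(x)-g(y)|\le\sum_iL_i|x_i-y_i|^{s_i}\}$. Then*
$$C(\mathcal B_H)=\Big[\frac{q\,\Gamma(3+\nu)}{2^d}\ \prod_{i=1}^d\frac{L_i^{1/s_i}}{\Gamma(1+1/s_i)}\ \max_{I\text{ proper}}2^{\nu_I}\gamma_I\Big]^{\kappa}.$$
*The term $I=\emptyset$ equals the right-hand side of (2.8). If $d=2$ and $s_1=s_2$, the constant exceeds that value exactly when $s_1<1/2$.*

**Remark 2.9** Theorem 2.3 also gives information away from the least favourable densities. At the mode of the Laplace density, with $s=1$, the tangent is $(1/2,-|y|/2)$. It is not hidden, so the risk of $f_n^*$ is $o(\psi_n)$. A nonnegative kernel with the usual adaptive bandwidth has a bias of order $\psi_n$ there.

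All statements are asymptotic for each fixed $s$, and we make no claim about moderate sample sizes. The coordinate axes are given; see Serdyukova [22] for the effect of an unknown orientation on rates.

Section 3 proves (2.6) and the inequality $\mathcal R(f^*;a,g)\le\mathcal R_*(a,g)$. Section 4 proves Theorem 2.4 and completes Theorem 2.3. Section 5 derives Theorem 2.6 and the corollaries.

## 3 Upper bounds

The positive constants $C$ and $c$ may change from line to line and may depend on $d,q,K,s,r,L$. Statements made for large $n$ hold uniformly over $\Sigma(s,L)$.

### 3.1 Auxiliary results

We need three classical facts. For the first two see DeVore and Lorentz [8], Chapters 2, 6 and 7. For the third see Hille, Szegő and Tamarkin [14].

**Lemma 3.1** *Let $0<\beta<r$, let $\phi$ be continuous on $\mathbb R$ with $\|\Delta_t^r\phi\|_\infty\le M|t|^\beta$ for all $t$, and let $J$ be a bounded interval.*

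1. ***Whitney, Jackson:*** *for $N\ge r-1$, some polynomial of degree at most $N$ is within $CM(|J|/(N+1))^\beta$ of $\phi$ on $J$.*
2. ***Marchaud:*** *if also $|\phi|\le M$ on $J$, then for $1\le k<r$ and $|t|\le1/2$, the differences $\Delta^k_t\phi$ with nodes in $J$ are bounded by $C_JM|t|^{\min(k,\beta)}\log(1/|t|)$.*
3. ***Markov:*** *a polynomial $\pi$ of degree at most $N$ satisfies $\|\pi'\|_{\mathbb L_2(J)}\le CN^2|J|^{-1}\|\pi\|_{\mathbb L_2(J)}$.*

**Lemma 3.2** *Let $|g|_s\le M$.*

1. *There is $P\in\mathcal P$ with $|g-P|\le CM$ on $[-1,1]^d$.*
2. *Suppose also that $|g|\le M$ on $[-1,1]^d$. Then $|g(y)|\le CM(1+|y|)^C$ on $\mathbb R^d$. On each compact set, $|g(x)-g(y)|\le C'M|x-y|^c$. For each $\chi\in C_c^\infty$, $|\chi g|_s\le C'M$. Here $C'$ depends on the compact set or on $\chi$.*
3. *Let $c_k$ be the Legendre coefficients of $g$ on a box $Q=\prod_iJ_i$. For $N\ge r-1$,*
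$$\sum_{k:\,k_i>N}c_k^2\le CM^2|Q|\Big(\frac{|J_i|}{N+1}\Big)^{2s_i}.$$

*In particular, $\{g:|g|_s\le M\}$ is a homogeneous ball with $\mathcal N=\mathcal P$.*

**Proof.** 1. Let $\Pi_i$ be Lagrange interpolation in the variable $y_i$ at $r$ fixed nodes of $[-1,1]$. It is bounded and reproduces polynomials of degree less than $r$. Lemma 3.1(1) gives $|g-\Pi_ig|\le CM$ on the cube. Take $P=\Pi_1\cdots\Pi_dg$ and telescope.

2. The same argument on $[-A,A]^d$, $A\ge1$, gives $P_A\in\mathcal P$ within $CMA^{r}$ of $g$. Then $|P_A|\le CMA^r$ on $[-1,1]^d$, and hence $|P_A|\le CMA^{r+dr}$ on $[-A,A]^d$. This proves the growth bound.

The Hölder bound follows along each axis from Lemma 3.1(2), or directly if $r=1$. By Leibniz' rule, $\Delta_{i,t}^r(\chi g)$ is a sum of products of translates of $\Delta^{r-k}_{i,t}\chi$ and $\Delta^k_{i,t}g$. For $|t|\le1/2$ each product is at most $C'M|t|^{s_i}$, because $r-k+\min(k,s_i)>s_i$ when $k<r$. For larger $|t|$ we use the boundedness of $\chi g$.

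3. On each line parallel to $e_i$, the $\mathbb L_2$ projection on polynomials of degree at most $N$ is at least as accurate in $\mathbb L_2$ as the polynomial of Lemma 3.1(1). Integrate over the lines.

The last assertion follows from parts 1 and 2 and the Arzelà–Ascoli theorem. $\square$

**Lemma 3.3** *Let $|g|_s\le M$ and let $I$ be proper. Suppose that $g=u+v$ with $u\in\mathbb L_2$, and that for some $N$ we have $\partial_i^Nv=0$ as a distribution for all $i\notin I$. Then $u$ has a continuous version which tends to $0$ at infinity, and $\|u\|_\infty\le C(M+\|u\|_2)$. Moreover $|v|_s\le M$, and $v=w(y_I)+P$ with $w$ continuous and $P\in\mathcal P$.*

**Proof.** Convolution with a smooth, compactly supported probability density of width $\varepsilon$ gives $g^\varepsilon=u^\varepsilon+v^\varepsilon$. Here $|g^\varepsilon|_s\le M$, the function $u^\varepsilon$ vanishes at infinity, and $v^\varepsilon$ is a polynomial in $y_{I^c}$.

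Fix any $i$, $t$ and $y_I$. Then $\Delta^r_{i,t}v^\varepsilon$ is a polynomial in $y_{I^c}$ whose absolute value has upper limit at most $M|t|^{s_i}$ at infinity. It is therefore constant in $y_{I^c}$ and bounded by $M|t|^{s_i}$. Hence $|v^\varepsilon|_s\le M$ and $|u^\varepsilon|_s\le2M$.

For $i\notin I$, $\Delta^r_{i,t}v^\varepsilon(y)$ is also a polynomial in $t$ divisible by $t^r$. As $r>s_i$, it vanishes. Together with the previous paragraph, this shows that $v^\varepsilon(y)-v^\varepsilon(y_I,0)$ has seminorm zero.

Apply Lemma 3.2(1) to $u^\varepsilon$ on any translate of $[-1,1]^d$, and use the equivalence of norms on $\mathcal P$. This gives $\|u^\varepsilon\|_\infty\le C(M+\|u\|_2)$. By Lemma 3.2(2), the functions $u^\varepsilon$ are uniformly equicontinuous. So $u$ has a bounded, uniformly continuous version, and this version vanishes at infinity because it is in $\mathbb L_2$.

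Letting $\varepsilon\to0$, we get $|v|_s\le M$ and $|v-w|_s=0$, where $w(y_I)=v(y_I,0)$. Lemma 3.2(1) and dilation show that $v-w\in\mathcal P$. $\square$

The next lemma connects the test (T2) with Definition 2.2.

**Lemma 3.4** *Let $g_n\to g$ locally uniformly, with $|g_n|_s\le L$. Let $c_{n,k}$ be the Legendre coefficients of $g_n$ on $D_n=\prod_i[-A_{n,i},A_{n,i}]$, where $\ell^3\le A_{n,i}\le2\ell^3$. If $I$ is proper and*
$$\sum_{k\in\mathcal K_I}c_{n,k}^2\to t^2<\infty,$$
*then $g$ has an $I$-decomposition with $\|u\|_2\le t$.*

**Proof.** On $D_n$ write $g_n=u_n+v_n$, where $v_n$ is the part of the Legendre expansion with $k_i\le\ell$ for all $i\notin I$. Extend $u_n$ by zero. By Lemma 3.2(3),
$$\|u_n\|_2^2\le\sum_{k\in\mathcal K_I}c_{n,k}^2+C\ell^{3d}\sum_i(\ell^32^{-\ell})^{2s_i}\to t^2 .$$
Along a subsequence, $u_n$ converges weakly to some $u$ with $\|u\|_2\le t$. Then $v_n\to v=g-u$ in the sense of distributions.

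By Lemma 3.2(2), $\|v_n\|_{\mathbb L_2(D_n)}\le\|g_n\|_{\mathbb L_2(D_n)}\le\ell^{C_1}$ for some $C_1$ and all large $n$. For $i\notin I$, Markov's inequality gives
$$\|\partial_i^Nv_n\|_{\mathbb L_2(D_n)}\le(C\ell^2/\ell^3)^N\ell^{C_1}.$$
This tends to $0$ for a fixed $N>C_1$. Thus $\partial_i^Nv=0$, and Lemma 3.3 applies. $\square$

For $f\in\Sigma(s,L)$ put $\theta_j=\int\Phi_jf$, $\xi_j=\hat\theta_j-\theta_j$ and $b_j=\min_i2^{-j_is_i}$. For $k\in\mathbb Z^d$ put
$$\mu(k)=\min\Big(2^{(k_1+\dots+k_d)/2},\ \min_i2^{-k_is_i}\Big).$$
The critical scale $j^*$ is defined by $j_i^*=\lfloor s_i^{-1}\log_2(1/\psi_n)\rfloor$.

**Lemma 3.5** *We have $|\theta_j|\le Cb_j$, $f(0)=\sum_j\theta_j$ and $\sum_k\mu(k)<\infty$. Moreover,*
$$\min\big(b_j,\sigma_j\sqrt{\log n}\big)\le C\psi_n\,\mu(j-j^*),\qquad \sum_{j:\,b_j>\sigma_j}\sigma_j\le Cn^{-\kappa}. \tag{3.1}$$

**Proof.** Suppose $j_i=m\ge1$ and fix the other variables. The function $\phi(z)=2^{ms_i}f(\dots,2^{-m}z,\dots)$ has seminorm at most $L$, and
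$$\int\Phi_m(x_i)f(x)\,dx_i=2^{-ms_i}\int(K_0-K_{-1})\phi .$$
All moments of $K_0-K_{-1}$ vanish, so the last integral is bounded by parts 1 and 2 of Lemma 3.2. Hence $|\theta_j|\le C2^{-j_is_i}$. For $j_i=0$ the same bound follows from $\|f\|_\infty\le L$.

The series $\sum_j\theta_j$ therefore converges absolutely. Its partial sums over cubes equal $\int f(x)\prod_iK_m(x_i)\,dx$, which tends to $f(0)$.

The function $-\log_2\mu$ extends to $\mathbb R^d$ as a continuous, positively homogeneous function, and it is positive outside the origin. So $\mu$ decreases exponentially.

The first inequality in (3.1) follows from $2^{-j_i^*s_i}\asymp\psi_n\asymp\sigma_{j^*}\sqrt{\log n}$. Replacing $\psi_n$ by $n^{-\kappa}$ in the definition of $j^*$, we obtain in the same way $\sum_j\min(b_j,\sigma_j)\le Cn^{-\kappa}$. $\square$

**Lemma 3.6** *For $j\in\mathcal J_n$ and $m\ge1$, $(E_f|\xi_j|^m)^{1/m}\le C_m\sigma_j$. For large $n$, $\sup_{Q^0}|f-f(0)|\le\ell^{-3}/2$, and there is an event $\Omega_n$ with $P_f(\Omega_n^c)\le n^{-q}$ on which*
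$$|\hat a-f(0)|\le\ell^{-3},\qquad |\xi_j|\le\hat\tau_j/2,\qquad \hat\tau_j\le C\sigma_j\sqrt{\log n}\quad\text{for all }j\in\mathcal J_n .$$

**Proof.** We have $|\Phi_j|\le C2^{|j|}$, $v_j:=E_f\hat v_j\le C$ and $2^{|j|}\le n/\log^2n$. The moment bound follows from Rosenthal's inequality. By Lemma 3.2(2), $|f-f(0)|\le C(\log n)^{-c}$ on $Q^0$. Hoeffding's inequality then bounds the probability that $|\hat a-f(0)|>\ell^{-3}$ by $2e^{-\sqrt n}$.

Bernstein's inequality gives, for large $n$,
$$P_f(|\hat v_j-v_j|>1)\le2e^{-c\log^2n},\qquad P_f\Big(|\xi_j|>4\sigma_j\sqrt{q(v_j+1)\log n}\Big)\le2n^{-8q}.$$
Outside these two events the bounds on $\xi_j$ and $\hat\tau_j$ hold. Finally, $\mathcal J_n$ has at most $(1+\log_2n)^d$ elements. $\square$

We now show that the thresholds in (T2) are high enough. Let $\kappa'=\min_{I\text{ proper}}\kappa_I$, so that $\kappa<\kappa'\le1/2$.

**Lemma 3.7** *For large $n$ and all $j\in\mathcal J_n$ with $b_j\le\sigma_j$,*
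$$\sigma_j^q\,P_f(j\in\hat S)\le2n^{-q\kappa'}.$$

**Proof.** On $\Omega_n$ we have $|\hat\theta_j|\le C\sigma_j+\hat\tau_j/2<\hat\tau_j$, so (T1) fails. It remains to consider (T2) when $Q_j\subseteq Q^0$.

The set $I=\{i:2^{-j_is_i}>\sigma_j\}$ is proper, because $b_j\le\sigma_j$. For $i\in I$ we have $s_i(j)>s_i$. With $\gamma=\gamma_I(s(j))\in(0,1/2)$, relation (2.4) gives
$$\sigma_jn^{-\gamma}=n^{-\kappa_I(s(j))}\le n^{-\kappa_I(s)}\le n^{-\kappa'}. \tag{3.2}$$

Let $T_{j,I}^2=n\sum_{k\in\mathcal K_I}(\int h_{j,k}f)^2$. Since $n|Q_j|=(2\ell^3)^d\sigma_j^{-2}$, Lemma 3.2(3) yields
$$T_{j,I}^2\le Cn|Q_j|\sum_{i\notin I}(\ell^32^{-j_i})^{2s_i}\le\ell^C .$$

Let $\mathbb S$ be the unit sphere of the span of $\{h_{j,k}:k\in\mathcal K_I\}$. This space has dimension at most $N=(2^\ell+1)^d$. Writing $\mathbb G_n\phi=n^{-1/2}\sum_l(\phi(X_l)-E_f\phi(X_l))$, we have
$$|\hat T_{j,I}-T_{j,I}|\le\zeta:=\sup_{\phi\in\mathbb S}\mathbb G_n\phi . \tag{3.3}$$
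The sphere has an $\ell^{-3}$-net with at most $(3\ell^3)^N$ points. The maximum of $\mathbb G_n\phi$ over the net is at least $(1-\ell^{-3})\zeta$.

Put $a=f(0)\le L$ and $x=\big((2qa\gamma+1/(2\ell))\log n\big)^{1/2}$. If $\Omega_n$ and (T2) both hold, then
$$\hat T_{j,I}^2>(2qa\gamma+1/\ell-q\ell^{-3})\log n .$$
Since $T_{j,I}=o(\ell^{-3}\sqrt{\log n})$, this implies $(1-\ell^{-3})\zeta>x$ for large $n$.

Each $\phi\in\mathbb S$ has $E_f\phi^2(X_1)\le a+\ell^{-3}$. From $\|h_{j,k}\|_\infty^2=\prod_i(2k_i+1)/|Q_j|$ we get $\|\phi\|_\infty/\sqrt n\le N\sigma_j\le N/\log n$. As $xN/\log n\le\ell^{-3}$ for large $n$, Bernstein's inequality gives
$$P_f(\mathbb G_n\phi>x)\le\exp\Big(-\frac{x^2}{2a+4\ell^{-3}}\Big)\le n^{-q\gamma-c/\ell}.$$
The logarithm of the size of the net is $o(\ell^{-1}\log n)$. Hence $P_f(j\in\hat S)\le n^{-q}+n^{-q\gamma}$, and (3.2) finishes the proof. $\square$

### 3.2 Proof of the upper bound

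Put $\omega_j=0$ for $j\notin\mathcal J_n$. Then $f_n^*-f(0)=Z_n-B_n$, where
$$Z_n=\sum_{j\in\mathcal J_n}\omega_j\xi_j,\qquad B_n=\sum_{j\in\mathbb N_0^d}(1-\omega_j)\theta_j .$$

*The stochastic term.* We have
$$|Z_n|\le\sum_{j\in\mathcal J_n}\mathbf 1\{j\in\hat S\}\sum_{j'\in\mathcal J_n:\ \|j'-j\|_\infty<\ell}|\xi_{j'}| .$$
Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)\kappa'>\kappa$. The inequalities of Minkowski and Hölder, with Lemma 3.6, give
$$(E_f|Z_n|^q)^{1/q}\le2^{C\ell}\sum_{j\in\mathcal J_n}\sigma_j\,P_f(j\in\hat S)^{(1-\varepsilon)/q}.$$
For the terms with $b_j>\sigma_j$ we use (3.1). For the others we use Lemma 3.7 and $\sigma_j\le\sigma_j^{1-\varepsilon}$. Uniformly on $\Sigma(s,L)$, we obtain
$$(E_f|Z_n|^q)^{1/q}\le2^{C\ell}\big(n^{-\kappa}+(\log n)^dn^{-(1-\varepsilon)\kappa'}\big)=o(\psi_n). \tag{3.4}$$

*The bias term.* We always have $|B_n|\le C$, so the event $\Omega_n^c$ contributes $O(1/n)$ to the risk. On $\Omega_n$, for large $n$,
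$$(1-\omega_j)|\theta_j|\le C\min\big(b_j,\sigma_j\sqrt{\log n}\big)\le C\psi_n\,\mu(j-j^*). \tag{3.5}$$
Indeed, if $j\in\hat S$, the left side is zero. If $j\in\mathcal J_n\setminus\hat S$, then $|\theta_j|\le3\hat\tau_j/2$. If $j\notin\mathcal J_n$, then $b_j\le\sigma_j$ by the second part of (3.1). Summing (3.5) and using (3.4) proves (2.6).

For a fixed integer $m\ge1$ put
$$\Lambda_m=\{-m+1,\dots,m\}^d,\qquad H_{n,m}=\psi_n^{-1}\sum_{k\in\Lambda_m}\theta_{j^*+k}.$$
For large $n$ and $k\in\Lambda_m$ we have $j^*+k\in\mathcal J_n$, $|\omega_{j^*+k}-\omega_{j^*}|\le m/\ell$ and $|\theta_{j^*+k}|\le C_m\psi_n$. Hence, on $\Omega_n$,
$$\big|\psi_n^{-1}B_n-(1-\omega_{j^*})H_{n,m}\big|\le\frac{C_m}{\ell}+C\sum_{k\notin\Lambda_m}\mu(k). \tag{3.6}$$

*Passage to the tangent.* Let $f_n$ have the tangent $(a,g)$, and put $g_n=\delta_{\psi_n}^{-1}f_n-P_n$. Write $j_i^*=s_i^{-1}\log_2(1/\psi_n)-\vartheta_{n,i}$ with $0\le\vartheta_{n,i}<1$. It suffices to bound the risk along subsequences on which
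$$\vartheta_{n,i}\to\vartheta_i,\qquad T_{j^*,I}^2/\log n\to t_I^2\in[0,\infty]\quad\text{for all proper }I.$$

We have $s(j^*)\to s$, and $Q_{j^*}\subseteq Q^0$ for large $n$. So the threshold in (T2) at $j^*$, divided by $\log n$, converges in probability to $2qa\gamma_I$. Inequality (3.3) holds for every $j$ and $I$, and $E\zeta^2\le LN=o(\log n)$. There are two cases.

*Case 1: $t_I^2>2qa\gamma_I$ for every proper $I$.* Then $j^*\in\hat S$, and so $\omega_{j^*}=1$, with probability tending to one. Since $|H_{n,m}|\le C_m$, we may let $n\to\infty$ and then $m\to\infty$ in (3.6). With (3.4), this gives $\psi_n^{-1}R_n(f_n^*,f_n)\to0$.

*Case 2: $t_I^2\le2qa\gamma_I$ for some proper $I$.* The substitution $x_i=\psi_n^{1/s_i}y_i$ maps $Q_{j^*}$ onto the box with half-sides $\ell^32^{\vartheta_{n,i}}$. The Legendre coefficients of $P_n$ with $k\in\mathcal K_I$ vanish once $\ell\ge r$. By (2.1), $T_{j^*,I}^2/\log n$ is therefore the sum in Lemma 3.4. It follows that $g=u+w(y_I)+P$ with $\|u\|_2^2\le2qa\gamma_I$. Thus the tangent is hidden, and $\mathcal R_*(a,g)=|u(0)|$.

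By telescoping and the same substitution,
$$H_{n,m}=\int g_n(y)\prod_i\big(K_{m-\vartheta_{n,i}}-K_{-m-\vartheta_{n,i}}\big)(y_i)\,dy .$$
The functions $g_n$ obey a common polynomial growth bound, so we may pass to the limit in $n$. Each factor of the product annihilates polynomials in its own variable. Since $I$ is proper, the terms $w$ and $P$ disappear:
$$\lim_nH_{n,m}=\int u(y)\prod_i\big(K_{m-\vartheta_i}-K_{-m-\vartheta_i}\big)(y_i)\,dy .$$

Expanding the product gives $2^d$ terms of the form
$$\pm\int u(\varepsilon_1z_1,\dots,\varepsilon_dz_d)\prod_iK(z_i)\,dz,\qquad \varepsilon_i=2^{\vartheta_i\mp m}.$$
By Lemma 3.3, $u$ is continuous and vanishes at infinity. As $m\to\infty$, the term in which all $\varepsilon_i\to0$ tends to $u(0)$, and the others tend to $0$.

Since $0\le1-\omega_{j^*}\le1$, relations (3.4) and (3.6) give
$$\limsup_n\psi_n^{-1}R_n(f_n^*,f_n)\le|u(0)|.$$
In both cases the limit is at most $\mathcal R_*(a,g)$. $\square$

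## 4 Lower bound

We prove Theorem 2.4 in a form that also applies to classes.

**Lemma 4.1** *Let $\mathcal B$ be a homogeneous ball and $a>0$. There are a neighbourhood $O_*$ of the origin and a number $L_*$ with the following property. For each $g\in\mathcal B$ there exist densities $f_n\in\Sigma(s,L_*)$ and polynomials $P_n\in\mathcal N$ such that*
$$f_n(0)=a,\qquad f_n=\delta_{\psi_n}g+P_n\ \text{ on }O_* .$$
*If $g$ has an $I$-decomposition with $\|u\|_2^2<2qa\gamma_I$, then every regular estimator satisfies (2.7).*

**Proof.** *The densities.* Choose a density $f_*\in C_c^\infty$ which equals $a$ on an open neighbourhood $E$ of the origin. Choose also a density $\eta\in C_c^\infty(E\setminus\{0\})$. Put $O_t=\prod_i[-t^{1/s_i},t^{1/s_i}]$.

By condition 3 of Definition 2.5, there is $C_0$ such that each element of $\mathcal B$ is within $C_0$ of $\mathcal N$, uniformly on $O_1$. By dilation, each element is within $2tC_0$ of $\mathcal N$ on $O_{2t}$. We can therefore find $G_n\in\delta_{\psi_n}g+\mathcal N$ with
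$$G_n(0)=0,\qquad |G_n|\le4C_0t\ \text{ on }O_{2t}.$$

Fix $t$ so small that $O_{2t}\subset E\setminus\operatorname{supp}\eta$ and $4C_0t(1+|O_{2t}|\,\|\eta\|_\infty)\le a/2$. Let $\chi$ be smooth and supported in $O_{2t}$, with $0\le\chi\le1$ and $\chi=1$ on $O_*:=O_t$. Define
$$f_n=f_*+\chi G_n-\eta\int\chi G_n .$$
This is a density. It is at least $a/2$ on $E$, and it equals $a+G_n$ on $O_*$. By Lemma 3.2(2) and dilation, it belongs to a ball $\Sigma(s,L_*)$ which depends neither on $g$ nor on $n$.

*A smoother neighbour.* Suppose that $g$ has the stated decomposition. Put $U_n=\delta_{\psi_n}u$, $V_n=G_n-U_n$ and
$$d_n=\chi U_n-\eta\int\chi U_n,\qquad f_{0,n}=f_n-d_n=f_*+\chi V_n-\eta\int\chi V_n .$$
The function $d_n$ is supported in $E$ and has integral zero. By Lemma 3.3, $\|d_n\|_\infty\to0$. So $f_{0,n}$ is a density for large $n$, and
$$f_n(0)-f_{0,n}(0)=\psi_nu(0). \tag{4.1}$$

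The functions $V_n$ are uniformly bounded on $O_{2t}$, and $|V_n|_s\le|g|_s$ by Lemma 3.3. Hence $|f_{0,n}|_s$ is bounded. For $i\notin I$, $V_n$ is a polynomial of degree less than $r$ in $x_i$. Thus each derivative $\partial_i^kf_{0,n}$ is bounded uniformly in $n$.

Consequently, let $s'_i=s_i$ for $i\in I$, and let the other $s'_i$ be arbitrarily large. Then $f_{0,n}$ stays in a ball $\Sigma(s',L')$, with differences of an order $r'\ge r$. We can make $\kappa(s')$ as close to $\kappa_I$ as we wish. Regularity therefore implies
$$R_n(\hat f_n,f_{0,n})\le n^{-\kappa_I+o(1)}. \tag{4.2}$$

*Change of measure.* By (2.1), the measures $(n/\log n)U_n^2(x)\,dx$ have mass $\|u\|_2^2$, and they concentrate at the origin. Applying the Cauchy–Schwarz inequality on a small neighbourhood of $0$ and on its complement, we get $\int\chi U_n=o(\sqrt{\log n/n})$. The $f_n$ are equicontinuous and $f_n(0)=a$. It follows that
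$$\frac n{\log n}\int_E\frac{d_n^2}{f_n}\to\frac{\|u\|_2^2}{a}=:2\tau,\qquad\text{where }\tau<q\gamma_I .$$

Under $P_{f_n}$, put $Y_l=\log(f_n/f_{0,n})(X_l)=-\log\big(1-(d_n/f_n)(X_l)\big)$. The ratio $d_n/f_n$ tends to $0$ uniformly, and $\int d_n=0$. Taylor's formula gives
$$nEY_1=(\tau+o(1))\log n,\qquad nEY_1^2=O(\log n).$$
By Chebyshev's inequality, $\sum_lY_l/\log n\to\tau$ in probability.

Fix $\tau'\in(\tau,q\gamma_I)$ and $\varepsilon>0$, and let $\mathcal A_n=\{|\hat f_n-f_{0,n}(0)|>\varepsilon\psi_n\}$. By (4.2),
$$P_{f_n}(\mathcal A_n)\le n^{\tau'}P_{f_{0,n}}(\mathcal A_n)+P_{f_n}\Big(\sum_lY_l>\tau'\log n\Big)\le n^{\tau'-q\gamma_I+o(1)}+o(1)\to0 .$$
Together with (4.1), this proves (2.7). $\square$

**Proof of Theorems 2.4 and 2.3.** Apply Lemma 4.1 to $\mathcal B=\{G:|G|_s\le|g|_s\}$. The resulting sequence has the tangent $(a,g)$, which proves Theorem 2.4.

For the lower bound in Theorem 2.3, we may assume that $(a,g)$ is hidden with $u\ne0$. Then $a>0$. For $0<\lambda<1$, the function $\lambda g\in\mathcal B$ satisfies (2.3) strictly. The corresponding densities $f_n^\lambda\in\Sigma(s,L_*)$ satisfy
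$$\liminf_n\psi_n^{-1}R_n(\hat f_n,f_n^\lambda)\ge\lambda|u(0)|.$$
If $\lambda_n\uparrow1$ slowly enough, the lower limit along $f_n^{\lambda_n}$ is at least $|u(0)|$. This sequence has the tangent $(a,g)$, because $O_*$ and $L_*$ do not depend on $\lambda$.

So $\mathcal R(\hat f;a,g)\ge\mathcal R_*(a,g)$ for every regular estimator. By Section 3, $f_n^*$ is regular and satisfies the opposite inequality. $\square$

## 5 Adaptive constants

**Proof of Theorem 2.6.** Take any sequence $f_n\in F$, with $f_n=G_n$ on $O$ and $G_n\in\mathcal B$. The functions $\delta_{\psi_n}^{-1}G_n$ belong to $\mathcal B$, and they agree with $\delta_{\psi_n}^{-1}f_n$ on sets that exhaust $\mathbb R^d$. By Definition 2.5, each subsequence has a further subsequence with a tangent $(a',g)$, where $a'\le a$ and $g\in\mathcal B$.

If $g$ has an $I$-decomposition, dilation and (2.1) give $|u(0)|\le\|u\|_2^{2\kappa}m_I(\mathcal B)$. Hence $\mathcal R_*(a',g)\le C(\mathcal B)a^\kappa$. Choosing $f_n$ to nearly maximize the risk over $F$, we obtain the upper bound from Theorem 2.3.

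Conversely, let $O\subseteq O_*$ and $L\ge L_*$. Let $g\in\mathcal B$ have an $I$-decomposition with $\|u\|_2\le1$, and take $\varepsilon<(2qa\gamma_I)^\kappa$. Then $\delta_\varepsilon g\in\mathcal B$ and $\|\delta_\varepsilon u\|_2^2<2qa\gamma_I$. Lemma 4.1 provides densities in $F$ along which the normalized risk of every regular estimator has lower limit at least $\varepsilon|u(0)|$. Take the supremum over $\varepsilon$, $g$ and $I$. This bound applies also to $f_n^*$, so the limit exists. $\square$

**The three examples.** Dilation invariance is a direct computation in each case.

For $\mathcal B_H$, let $\mathcal N$ consist of the polynomials of degree at most $k_i$ in $y_i$. For $\mathcal B_W$, take degree less than $\beta_i$ in $y_i$, and $r\ge\max_i\beta_i$. In both cases each element of the ball is within a fixed distance of $\mathcal N$ on $[-1,1]^d$. For $\mathcal B_H$ this follows from Taylor's formula and interpolation as in Lemma 3.2(1). For $\mathcal B_W$ it is the anisotropic Sobolev inequality
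$$\inf_{P\in\mathcal N}\ \sup_{[-1,1]^d}|g-P|\le C\sum_i\|\partial_i^{\beta_i}g\|_p ,$$
valid for $\sum_i1/\beta_i<p$ (Besov, Il'in and Nikol'skii [1]). Translation and dilation then bound $|g|_s$. Both balls are closed under locally uniform limits, and Lemma 3.2(2) gives the compactness.

For $\mathcal B_M$ take $\mathcal N=\mathcal P$. With $1/p+1/p'=1$, Hölder's inequality gives, for the functions that generate the ball,
$$\|\Delta^r_{i,t}g\|_\infty\le CL_0\big\|\min(1,|t\xi_i|^r)/\rho\big\|_{p'}\le CL_0|t|^{s_i}.$$
The norm is finite because $r>s_i$. Compactness follows from Lemma 3.2.

**Proof of Corollary 2.7.** Let $g=u+v\in\mathcal B$ be an $I$-decomposition, with $v=w+P$. We claim that $u\in\mathcal B$.

For $\mathcal B_W$, mollify as in Lemma 3.3. The function $\partial_i^{\beta_i}v^\varepsilon=(\partial_i^{\beta_i}g)^\varepsilon-\partial_i^{\beta_i}u^\varepsilon$ vanishes at infinity, since $p<\infty$. It is also a polynomial in $y_{I^c}$, so it is zero. Hence $\partial_i^{\beta_i}u=\partial_i^{\beta_i}g$.

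For $\mathcal B_M$, Lemma 3.2(2) shows that the limits which define the closure also hold for tempered distributions. By weak compactness in $\mathbb L_p$, $\mathcal Fg$ is, outside the origin, a function with $\|\rho\,\mathcal Fg\|_p\le L_0$. The distribution $\mathcal Fv$ is supported by a proper coordinate subspace. So $\|\rho\,\mathcal Fu\|_p\le L_0$.

Thus $m_I(\mathcal B)$ equals the supremum in (2.8) for every proper $I$. The largest value of $2\gamma_I$ is $2\gamma_\emptyset=1-2\kappa$, which proves (2.8).

The lower bound needs only $I=\emptyset$. In Lemma 4.1 we then have $V_n\in\mathcal P$, so the densities $f_{0,n}$ form a bounded set in $C_c^\infty$. Regularity was used only in (4.2), and the weaker assumption gives this relation with $\kappa_\emptyset=1/2$. $\square$

**Proof of Corollary 2.8.** Take $r=1$, so that $\mathcal P$ consists of the constants. Let $g=u+w(y_I)\in\mathcal B_H$. Letting $|y_{I^c}|\to\infty$ shows that $w\in\mathcal B_H$. Hence $u$ satisfies the Hölder condition with constants $L_i'=2L_i$ for $i\in I$ and $L_i'=L_i$ for $i\notin I$. With $z=|u(0)|$, it follows that
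$$|u(y)|\ge\Big(z-\sum_iL_i'|y_i|^{s_i}\Big)_+ .$$
Equality is attained in $\mathcal B_H$ by
$$w(y_I)=\sum_{i\in I}L_i|y_i|^{s_i},\qquad g=\max\Big(w,\ z-\sum_{i=1}^dL_i|y_i|^{s_i}\Big).$$

The set $\{\sum_i|y_i|^{s_i}\le t\}$ has volume $2^dt^\nu\prod_i\Gamma(1+1/s_i)/\Gamma(1+\nu)$. Therefore
$$\int\Big(z-\sum_iL_i'|y_i|^{s_i}\Big)_+^2dy=\frac{2^{d+1}z^{2+\nu}}{2^{\nu_I}\,\Gamma(3+\nu)}\prod_i\frac{\Gamma(1+1/s_i)}{L_i^{1/s_i}} .$$
The number $m_I(\mathcal B_H)$ is the value of $z$ for which this integral equals one. This gives the formula for $C(\mathcal B_H)$.

Finally, let $d=2$ and $s_1=s_2=1/x$ with $x>1$. The ratio of $2^{\nu_I}\gamma_I$ for a singleton $I$ to its value for $I=\emptyset$ is $2^x/(2+x)$. It exceeds one exactly when $x>2$. $\square$
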